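# What Decides the Cost of Finding a Robust Center or a Mode?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust location estimators and modes of kernel density estimates are optima of nonconvex sums of functions of distances. Can these optima be computed in high dimension, and which property of the loss decides this? We answer both questions by counting the directions in which the loss can be unstable. For the Cauchy and Student-$t$ likelihoods, and for other power-law losses, this count is bounded. We use it to find a global optimum in time polynomial in the input length and $\log(1/\varepsilon)$, in any dimension. For Gaussian, logistic and sigmoid density estimates on $n$ points, the count is $O(\log n)$ near the mode. There we obtain time $n^{O(\log\log(n/\varepsilon))}$, and we show that this exponent is optimal at $\varepsilon=1/n$ under the randomized Exponential Time Hypothesis. This answers the hardness question of Luo, Musco and Widdershoven (2023).

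## 1 Introduction

Many estimators summarize data $x_1,\dots,x_n\in\mathbb R^d$ by a point $\mu$ that minimizes $\sum_i\rho(|x_i-\mu|^2)$. Resistance to gross outliers calls for a slowly growing $\rho$, which makes the loss nonconvex. The Cauchy location likelihood is the classical example (Barnett, 1966; Reeds, 1985). Another is the mode of a kernel density estimate (KDE), which mean shift seeks by local ascent (Fukunaga and Hostetler, 1975).

The known global algorithms take time exponential in the dimension or in $1/\varepsilon$. Luo et al. (2023) proved that mode finding is NP-hard for the box kernel, and asked for similar results for kernels used in practice, such as the Gaussian and logistic kernels.

We approach these problems with an idea from Ziyin et al. (2023). They expand a rotation-invariant self-supervised loss and find that its Hessian is a competition between a restoring term and a data covariance. Directions in which the restoring term wins collapse, and the others act as the order parameters of a Landau theory. The same competition appears here, with one additional feature: the tail of the loss bounds the trace of the covariance term. Our thesis is that *the number of order parameters, rather than the dimension, sets the cost of global optimization*. We prove that

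1. power-law losses have $O(1)$ order parameters and can be minimized in polynomial time;
2. Gaussian, logistic and sigmoid KDEs have $O(\log n)$ order parameters, and finding their modes to accuracy $1/n$ takes time $n^{\Theta(\log\log n)}$, where the lower bound is conditional.

## 2 Related Works

**Robust location.** Estimating location and scale jointly removes the multimodality of Cauchy and Student likelihoods under mild conditions (Copas, 1975; Kent and Tyler, 1991). This does not help when the scale is prescribed. The discretization of Shenmaier (2019) gives approximation schemes for center-based objectives, with an exponent that grows polynomially in $1/\varepsilon$. We know of no earlier algorithm for the Cauchy location likelihood that is polynomial in $d$ and $\log(1/\varepsilon)$.

**Methods.** The covariance form of the Hessian is familiar from mean shift (Carreira-Perpiñán, 2007). A matrix of unit trace similarly governs collapse in fuzzy clustering (Yu et al., 2004). Vavasis (1992) exploited a small number of negative eigenvalues in quadratic programming. Our elimination of stable directions is the classical Lyapunov–Schmidt reduction. Our random search combines Maurey's sampling argument (Pisier, 1981) with the chain-rule analysis of sequential prediction (Yang and Barron, 1999). Our lower bound uses uniform approximation of a KDE by a sample, as in Joshi et al. (2011).

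The closest works are Lee et al. (2021), for the Gaussian kernel, and Luo et al. (2023), for a wider class. They reduce the dimension and then search exhaustively, which gives running times whose exponents are polynomial in $\log n$ and $1/\varepsilon$. Our exponent is $O(\log\log(n/\varepsilon))$, and it comes with a matching lower bound.

## 3 A Landscape Theory of Radial Losses

The input consists of $n\ge3$ points $x_i\in\mathbb Q^d$ and rational weights $w_i>0$, of total bit length $N$. The accuracy is $\varepsilon\in(0,1/2)$. The loss is

$$F(\mu)=\sum_i w_i\,\rho(s_i),\qquad s_i=t_i^2,\qquad t_i=|x_i-\mu|.$$

We write $\psi=\rho'$ and absorb any scale parameter into the data. We study two families.

**Power-law losses** have $\psi(s)=(1+s)^{-p}$ for a fixed rational $p>0$. Thus $\rho(s)=\log(1+s)$ if $p=1$, and $\rho(s)=(1+s)^{1-p}/(1-p)$ otherwise. Up to scaling, these belong to the robust family of Barron (2019).

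**Light-tailed KDEs** have $F=-K$, where $K(\mu)=\sum_iw_i\kappa(t_i)$. The kernel is the Gaussian $\kappa(t)=e^{-t^2/2}$, or $\kappa(t)=\operatorname{sech}^j(t/j)$ with $j=1$ (sigmoid) or $j=2$ (logistic).

Projecting $\mu$ onto the convex hull of the data does not increase $F$, so a global minimizer $\mu^*$ exists. A star denotes evaluation at $\mu^*$. Table 1 summarizes the results, and Appendix A contains all proofs.

| Loss | $\operatorname{Tr}C$ | Cost of global optimization |
|---|---|---|
| Cauchy or Student-$t$ likelihood ($p=1$) | $<2$ | polynomial |
| Cauchy KDE, Geman–McClure loss ($p=2$) | $<4$ | polynomial |
| Any fixed power $p$ | $<2p$ | polynomial |
| Gaussian, logistic or sigmoid KDE | $O(\log n)$ near the mode | $n^{\Theta(\log\log n)}$ at $\varepsilon=1/n$ |

*Table 1: The trace of the matrix $C$ in Eq. (1) bounds the number of unstable directions. The lower bound in the last row assumes the randomized Exponential Time Hypothesis.*

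### 3.1 Landscape around a Point

Differentiating twice gives

$$\nabla^2F=2W(I-C),\qquad W=\sum_iw_i\psi(s_i),\qquad C=-\frac2W\sum_iw_i\psi'(s_i)(x_i-\mu)(x_i-\mu)^T.\tag{1}$$

In both families $\psi$ is positive and decreasing, so $C\succeq0$. A direction can be unstable only if the weighted covariance $C$ overcomes the identity along it.

**Proposition 1.** *The Hessian has at most $\operatorname{Tr}C$ nonpositive eigenvalues. For a power-law loss, $\operatorname{Tr}C<2p$ everywhere. For a light-tailed KDE, $\operatorname{Tr}C=O(\log n)$ wherever $K\ge K^*/2$.*

The unstable directions rotate as $\mu$ moves. We therefore work in regions where the Hessian is nearly constant.

**Definition.** For $\tau\ge2$, a rational pair $(\nu,R)$ is a *$\tau$-chart* if

1. $|\nu-\mu^*|\le R/8$ and $\operatorname{Tr}C(\nu)\le\tau$;
2. $F$ extends holomorphically to a neighborhood of the ball $\{\mu\in\mathbb C^d:|\mu-\nu|\le R\}$, and $\|\nabla^2F(\mu)-\nabla^2F(\nu)\|\le W(\nu)/2$ on this ball;
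3. the bit length of $(\nu,R)$ and $|\log W(\nu)|$ are polynomial in $N$.

**Proposition 2.** *Given a $\tau$-chart and $\delta\in(0,1/2]$, one can compute $\mu$ with $F(\mu)\le F^*+\delta\,W(\nu)R^2$ in time $\mathrm{poly}(N)\,(\tau+\log(1/\delta))^{O(\tau)}$.*

Inside a chart, the stationarity equations determine the stable coordinates from $O(\tau)$ order parameters. The resulting effective loss is analytic, so its Landau expansion to order $O(\log(\tau/\delta))$ is accurate enough. The minimum is allowed to be degenerate. What remains is to find a chart.

### 3.2 Landscape with Heavy Tails

For a power-law loss, the data point nearest to $\mu^*$ and its approximate distance determine every weight $\psi(s_i^*)$ up to a constant factor. This is enough to identify the order parameters in advance.

**Proposition 3.** *For a power-law loss, one can compute in polynomial time a list of $O_p(nN)$ pairs that contains a $\max(2,2p)$-chart.*

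**Theorem 1.** *Fix a rational $p>0$. A deterministic algorithm finds $\mu$ with $F(\mu)\le F^*+\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$.*

The dimension is part of the input, and nothing is assumed about the data.

### 3.3 Landscape with Light Tails

With exponential tails, knowing the distances up to a constant factor says little about the weights. We use a random search instead. Averaging polylogarithmically many points, drawn according to their responsibilities at $\mu^*$, would locate $\mu^*$. Those responsibilities are unknown, so we draw each point using the responsibilities at the current estimate. Global optimality of $\mu^*$ implies that the $m$-th substitution costs only $O(\log n)/m$ in relative entropy. These costs sum to $O(\log n\log\log n)$.

**Proposition 4.** *For a light-tailed KDE, a randomized algorithm lists $n^{O(\log\log n)}$ pairs that include an $O(\log n)$-chart with probability at least $2/3$. A deterministic algorithm does so with $n^{O(\log^7n)}$ pairs. Each pair takes polynomial time to produce.*

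**Theorem 2.** *For the Gaussian, logistic and sigmoid kernels, a randomized algorithm finds $\mu$ with $K(\mu)\ge(1-\varepsilon)K^*$, with probability at least $2/3$, in time*

$$\mathrm{poly}(N)\cdot n^{O(\log\log(n/\varepsilon))}.$$

*A deterministic algorithm does the same with an extra factor $n^{O(\log^7n)}$.*

The factor $\log\log n$ in the exponent is necessary. The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{cv})$.

**Theorem 3.** *Assume rETH, and fix any of the three kernels. No randomized algorithm finds $\mu$ with $K(\mu)\ge(1-1/n)K^*$, with probability at least $2/3$, in time $n^{o(\log\log n)}$. This holds even for unit weights, $d\le\log_2n$, and coordinates of $O(\log n)$ bits.*

The hard instances have a plateau on which all $\Theta(\log n)$ directions are marginally stable. A small ripple on the plateau gives each coordinate $\Theta(\sqrt{\log n})$ competing values.

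## 4 Implications

### 4.1 Maximum likelihood with heavy tails

Consider a multivariate Student distribution with $q$ degrees of freedom and known scatter. After whitening and rescaling the data, its negative log-likelihood for the location is

$$\frac{q+d}{2}\sum_i\log(1+|x_i-\mu|^2)+\text{const}.$$

The prefactor does not affect $C$, so $p=1$ for all $q$ and $d$. Rounding the transformed data is harmless, because each logarithm is $1$-Lipschitz in $x_i$. Theorem 1 therefore maximizes this likelihood to any given number of bits in polynomial time. The loss can have $n$ local minima, but by Proposition 1 its Hessian never has two nonpositive eigenvalues.

### 4.2 The hardness of mode finding

Theorems 2 and 3 answer the question of Luo et al. (2023) in two parts. Under rETH, the Gaussian and logistic kernels admit no algorithm that is polynomial in $N$ and $1/\varepsilon$. However, NP-hardness does not carry over from the box kernel unless NP has quasi-polynomial algorithms. Indeed, the deterministic algorithm of Theorem 2 is quasi-polynomial even when $\varepsilon$ is written in binary.

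## 5 Conclusion

We bounded the number of unstable directions of a radial loss and turned this bound into global algorithms. The result is polynomial time for power-law losses, and a tight, slightly superpolynomial time for three standard kernels.

The results have limits. The algorithms are not designed to be practical. They approximate the optimal value, and do not decide whether it exactly equals a given number. The lower bound is conditional and concerns $\varepsilon=1/n$. Whether a Gaussian mode can be found in polynomial time for constant $\varepsilon$ is not resolved here.

## A Proofs

For complex $\mu$, we extend $s_i$ as the polynomial $(x_i-\mu)^T(x_i-\mu)$, while $|\cdot|$ denotes the Hermitian norm. We use four known results.

**(T1)** Let $C\succeq0$ have trace at most $\tau$, and let $\gamma>0$ be a constant. An approximate eigendecomposition gives, in polynomial time, a matrix $V$ with at most $2\tau/\gamma$ orthonormal columns such that $Q=I-VV^T$ satisfies $\|QC\|\le\gamma$. The entries of $V$ can be computed to any required number of bits in polynomial time.

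**(T2)** Feasibility of $m$ polynomial inequalities of degree at most $D\ge2$ in $r$ real variables can be decided in time $(mD)^{O(r)}$ times a polynomial in the coefficient bit length (Renegar, 1992).

**(T3)** The $k\times k$ Clique problem asks whether a graph on $[k]\times[k]$ has a clique with one vertex in each row. Under the Exponential Time Hypothesis it has no $2^{o(k\log k)}$ algorithm (Lokshtanov et al., 2018). Their reduction is deterministic, so under rETH the same holds for randomized algorithms.

**(T4)** For a class of sets of VC dimension $v$ and $M$ independent samples, the expected maximum difference between empirical and true probabilities is $O(\sqrt{v/M})$ (Vershynin, 2018, Section 8.3). Balls in $\mathbb R^d$ have VC dimension $d+1$.

### A.1 Proof of Proposition 1

*Proof.* By (1), each nonpositive eigenvalue of the Hessian corresponds to an eigenvalue of $C$ that is at least $1$. This gives the first claim. For a power-law loss, $-s\psi'(s)=p\psi(s)\,s/(1+s)<p\psi(s)$, which gives the second.

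For a light-tailed KDE, write $\psi(t^2)=b(t)\kappa(t)$. Then $b=1/2$ for the Gaussian, and $b(t)=\tanh(t/j)/(2t)$ otherwise. Since $0\le(u\coth u)'\le1$ for $u>0$, in all cases

$$0<b\le\tfrac12,\qquad b\text{ is nonincreasing},\qquad 1/b\text{ is 2-Lipschitz}.\tag{2}$$

Define the responsibilities $\pi_\mu(i)=w_i\kappa(t_i)/K(\mu)$, and put $a(\mu)=\mathbb E_{\pi_\mu}b=W/K$. We show that wherever $K\ge K^*/2$,

$$\operatorname{Tr}C,\qquad \frac1a,\qquad \mathbb E_{\pi_\mu}[bt^2],\qquad \frac{\mathbb E_{\pi_\mu}[b^2t^2]}{a}\qquad\text{are all }O(\log n).\tag{3}$$

Since $w_i\le K(x_i)\le K^*$, at such a point

$$\pi_\mu(i)\le2\kappa(t_i).\tag{4}$$

For the Gaussian, the indices with $t_i^2\le8\log n$ contribute at most $8\log n$ to $\mathbb E t^2$. By (4), every other index contributes $O(n^{-2})$. As $a=b=1/2$ and $\operatorname{Tr}C=\mathbb Et^2$, this proves (3).

For the other kernels, $e^{-t}\le\kappa(t)\le4e^{-t}$. Splitting at $t_i=8\log n$ gives $\mathbb Et=O(\log n)$. We have $1/b\le4+2t$, so Jensen's inequality gives $1/a\le\mathbb E[1/b]=O(\log n)$. The last two bounds in (3) then follow from $bt\le1/2$. Finally, $|\kappa''|\le\kappa$, and so

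$$-s\psi'(s)=\tfrac14\kappa''(t)+\tfrac12\psi(s)\le\tfrac12\kappa(t).$$

Hence $\operatorname{Tr}C\le K/W=1/a$. $\square$

### A.2 Proof of Proposition 2

*Proof.* On the complex unit ball, define

$$f(y)=\frac{F(\nu+Ry)-F(\nu)}{2W(\nu)R^2},\qquad y^*=\frac{\mu^*-\nu}{R}.$$

Then $|y^*|\le1/8$, $\nabla f(y^*)=0$, and $\|\nabla^2f-(I-C(\nu))\|\le1/4$. In particular $\|\nabla^2f\|\le\tau+2$. As $f(0)=0$, both $|f|$ and $|\nabla f|$ are at most $M=2\tau+4$.

**Eliminating the stable directions.** Apply (T1) to $C(\nu)$ with $\gamma=1/4$, obtaining $V$ with $r\le8\tau$ columns. For $\theta\in\mathbb C^r$ with $|\theta|\le1/4$, let

$$G_\theta(y)=V\theta+Q\,(y-\nabla f(y)).$$

Its Jacobian $Q(I-\nabla^2f)$ has norm at most $1/2$. Moreover $G_\theta(y^*)=V\theta+Qy^*$, so for $|y|\le1$,

$$|G_\theta(y)|\le\tfrac14+\tfrac18+\tfrac12\cdot\tfrac98=\tfrac{15}{16}.$$

Thus $G_\theta$ is a contraction of the unit ball. Its fixed point $y(\theta)$ is the uniform limit of the iterates started at $0$. It is therefore holomorphic in $\theta$, and real for real $\theta$. At $\theta^*=V^Ty^*$ it equals $y^*$.

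The effective loss $\phi(\theta)=f(y(\theta))$ is holomorphic and bounded by $M$ on $|\theta|<1/4$. Iterating $G_\theta$ evaluates it to any number of bits in time polynomial in that number and $N$, since rounding errors are also contracted. If $r=0$, this already computes $y^*$. Assume $r\ge1$.

**Expanding the effective loss.** Write $\phi=\sum_\alpha c_\alpha\theta^\alpha$. By Cauchy's estimate on complex lines, the homogeneous part of degree $l$ is at most $M2^{-l}$ on $|\theta|\le1/8$. Truncation at degree $D=\lceil\log_2(16M/\delta)\rceil$ therefore has error at most $\delta/16$ there.

To compute the coefficients, put $h=1/(16r)$. Cauchy's estimate on the polydisc of radius $2h$ gives $|c_\alpha|\le M(2h)^{-|\alpha|}$. Let $J>D$ with $2^J\ge2r$, and let $\zeta$ range over $r$-tuples of $J$-th roots of unity. For $|\alpha|\le D$,

$$J^{-r}\sum_\zeta\phi(h\zeta)\zeta^{-\alpha}=\sum_{\beta\in\mathbb Z_{\ge0}^r}c_{\alpha+J\beta}\,h^{|\alpha|+J|\beta|}.$$

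The terms with $\beta\ne0$ total at most $M((1-2^{-J})^{-r}-1)\le2rM2^{-J}$ in absolute value. Some $J=O((\tau+\log(1/\delta))^2)$ makes $(D+1)^rh^{-D}\,2rM2^{-J}\le\delta/32$. With $J^r$ evaluations of $\phi$ to $O(J)$ bits, we thus obtain a rational polynomial $S$ of degree at most $D$ such that $|S-\phi|\le\delta/8$ on the real ball $|\theta|\le1/8$.

**Minimizing it.** Using (T2), bisect first on the value of $S$ and then on the coordinates. This finds $\hat\theta$ in that ball with $S(\hat\theta)\le\min S+\delta/8$. The ball contains $\theta^*$, so $\phi(\hat\theta)\le f(y^*)+3\delta/8$.

Round $y(\hat\theta)$ to $\hat y$, losing at most $\delta/8$, and return $\nu+R\hat y$. The error in $F$ is at most $\delta W(\nu)R^2$. The time is $\mathrm{poly}(N)(rDJ)^{O(r)}$. $\square$

### A.3 Proof of Proposition 3

*Proof.* Let $\ell(\mu)=(1+\min_is_i)^{1/2}$, which is a $1$-Lipschitz function of $\mu$.

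**Size of a chart.** Let $v\in\mathbb C^d$ satisfy $|v|\le c\,\ell(\nu)$, where $c\le1/4$. Passing from $\nu$ to $\nu+v$ changes both $s_i$ and the matrix $(x_i-\mu)(x_i-\mu)^T$ by at most $(2c+c^2)(1+s_i(\nu))$.

Hence $1+s_i$ stays in the right half-plane, and $\psi(s_i)$ and $\psi'(s_i)$ change by factors $1+O_p(c)$. Since $(1+s)\psi'(s)=-p\psi(s)$, the Hessian changes by $O_p(c)W(\nu)$. Fix a rational $c=c(p)$ for which this is at most $W(\nu)/2$, and put $\eta=c/256$.

**Guessing the weights.** Enumerate the data point $x_0$ nearest to $\mu^*$, and the power of two $\ell$ with $\ell(\mu^*)\le\ell<2\ell(\mu^*)$. There are $O(nN)$ choices, because $\mu^*$ lies in the convex hull. For the correct choice, put

$$z_i=x_i-x_0,\qquad y^*=\mu^*-x_0,\qquad\lambda_i^2=\ell^2+|z_i|^2.$$

We have $|z_i|\le2t_i^*$, $\ell^2\le4(1+s_i^*)$ and $s_i^*\le2|z_i|^2+2|y^*|^2$. These give

$$\lambda_i^2/8\le1+s_i^*\le2\lambda_i^2.\tag{5}$$

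Let $g_i(u)$ be the result of clipping $u$ to $[\lambda_i^2/8,\,2\lambda_i^2]$ and raising it to the power $-p$. Its Lipschitz constant is $A\lambda_i^{-2p-2}$, where $A=p\,8^{p+1}$. Define

$$\hat W=\sum_iw_i\lambda_i^{-2p},\qquad c_i=\frac{w_i\lambda_i^{-2p}}{\hat W},\qquad\hat C=\sum_ic_i\frac{z_iz_i^T}{\lambda_i^2}.$$

Since $\operatorname{Tr}\hat C\le1$, applying (T1) with $\sqrt\gamma=1/(2^{p+2}A)$ gives a matrix $V$ with $O_p(1)$ columns. Set

$$H(y,u)=\hat W^{-1}Q\sum_iw_i\,g_i\big(u+|z_i|^2-2z_i^Ty\big)z_i.$$

For a unit vector $v$ in the range of $Q$, Cauchy–Schwarz gives $\sum_ic_i|z_i^Tv|/\lambda_i\le\sqrt\gamma$. Using $\lambda_i\ge\max(\ell,|z_i|)$, we obtain

$$|H(y,u)-H(y',u')|\le2^{-p-2}\big(2|y-y'|+|u-u'|/\ell\big).\tag{6}$$

**Guessing the order parameters.** Put $\theta^*=V^Ty^*$, $u^*=1+|y^*|^2$ and $\omega^*=\hat W/W^*$. By (5), no clipping occurs at $(y^*,u^*)$. The stationarity equation $W^*y^*=\sum_iw_i\psi(s_i^*)z_i$ therefore gives

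$$y^*=V\theta^*+\omega^*H(y^*,u^*).$$

These parameters lie in the ranges $|\theta|\le\ell$, $0\le u\le\ell^2$ and $8^{-p}\le\omega\le2^p$. A net of $O_p(1)$ triples in these ranges contains one with

$$|\theta-\theta^*|\le\eta\ell,\qquad|u-u^*|\le\eta\ell^2,\qquad|\omega/\omega^*-1|\le\eta.$$

For that triple, (6) shows that $y\mapsto V\theta+\omega H(y,u)$ is $\frac12$-Lipschitz on all of $\mathbb R^d$. It moves $y^*$ by at most $\eta\ell+\eta\ell/4+\eta|Qy^*|\le3\eta\ell$. After $\lceil\log_2(1/\eta)\rceil$ iterations from $0$, the iterate is within $7\eta\ell$ of $y^*$.

Adding $x_0$ and rounding gives $\nu$ with $|\nu-\mu^*|\le8\eta\ell$. Take $R=64\eta\ell$. Then $\ell(\nu)\ge\ell/2-8\eta\ell\ge\ell/4$, so $R\le c\,\ell(\nu)$. Together with Proposition 1, this shows that $(\nu,R)$ is a chart. $\square$

### A.4 Proof of Proposition 4

*Proof.* We use the notation of A.1. Write $a=a(\mu^*)$, and let $\mathbb E_*$ denote expectation under $\pi^*$.

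By (2), $-\log\kappa(\sqrt s)$ is concave in $s$, with derivative $b$. Stationarity reads $\mathbb E_*[b_i^*(x_i-\mu^*)]=0$. So for every $\nu$,

$$\begin{aligned}0\le\mathrm{KL}(\pi^*\|\pi_\nu)&\le\mathbb E_*\big[b_i^*(s_i(\nu)-s_i^*)\big]+\log\frac{K(\nu)}{K^*}\\&=a|\nu-\mu^*|^2+\log\frac{K(\nu)}{K^*}.\end{aligned}\tag{7}$$

This has two consequences. First, global optimality gives $\mathrm{KL}(\pi^*\|\pi_\nu)\le a|\nu-\mu^*|^2$. Second, if $|\nu-\mu^*|\le1$, then $K(\nu)\ge e^{-1/2}K^*$, so (3) and (4) hold at $\nu$.

**Size of a chart.** Fix such a $\nu$, and let $R_0=1/(12\sqrt{\log n})$. We claim that $K(\nu+v)$ is holomorphic and has modulus $O(K(\nu))$ for complex $|v|\le R_0$.

For the Gaussian, the modulus of term $i$ grows by a factor of at most $e^{R_0t_i+R_0^2/2}$. This is $O(1)$ if $t_i^2\le8\log n$. By (4), every other term is $O(n^{-2})K(\nu)$.

For the other kernels, write $t=t_i(\nu)$, and let $u$ be a square root of $s_i(\nu+v)$ with $\operatorname{Re}u\ge0$. Then $|u+t|\ge\max(t,|u-t|)$ and $|u^2-t^2|\le2t|v|+|v|^2$. These force $|u-t|\le3|v|\le1/4$. The addition formula gives

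$$\left|\frac{\cosh(u/j)}{\cosh(t/j)}-1\right|\le e^{1/4}-1<\frac12.$$

Since $\cosh(\sqrt s/j)$ is entire in $s$, the claim follows.

Cauchy's estimate in three complex directions now bounds the third derivative of $K$ by $O(K(\nu)/R_0^3)$ on $|v|\le R_0/2$. By (3), $K(\nu)=O(W(\nu)\log n)$. So there is a rational $R=\Theta((\log n)^{-5/2})$ such that every $\nu$ of polynomial bit length within $R/8$ of $\mu^*$ gives an $O(\log n)$-chart.

**The deterministic list.** The distribution $b_i^*\pi^*(i)/a$ on the data has mean $\mu^*$. By (3), its total variance is $O(\log^2n)$. Hence some average of $O(\log^7n)$ data points, with repetition allowed, is within $R/8$ of $\mu^*$. List all such averages.

**The random list.** Define a law $\Pi_\nu$ on pairs $(i,B)$ as follows. Draw $i\sim\pi_\nu$, and then let $nB$ be geometric on $\{0,1,\dots\}$ with mean $nb$, where $b=b(t_i(\nu))$. Given $i$, we have $\mathbb EB=b$ and $\mathbb EB^2=2b^2+b/n$.

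The geometric law of mean $m$ has natural parameter $-\log(1+1/m)$. The symmetrized relative entropy between means $m$ and $m'$ is therefore at most $|m-m'|\,|1/m-1/m'|$. For the means $nb^*$ and $nb$, this bound equals $bb^*(1/b-1/b^*)^2$. By (2), it is at most $2b^*|\nu-\mu^*|^2$. Combining this with (7),

$$\mathrm{KL}(\Pi^*\|\Pi_\nu)\le3a|\nu-\mu^*|^2.\tag{8}$$

Enumerate the data point $x_0$ nearest to $\mu^*$, and a multiple $\hat a$ of $n^{-2}$ with $a\le\hat a\le a+n^{-2}$. There are at most $n^3$ choices. Start at $\nu_0=x_0$. For $m=1,\dots,T$, draw $(i_m,B_m)\sim\Pi_{\nu_{m-1}}$ and set

$$\nu_m=x_0+\frac1{m\hat a}\sum_{l\le m}B_l(x_{i_l}-x_0).$$

Let $\mathbb Q$ be the law of these draws for the correct choice. Let $\mathbb P$ be the law of $T$ independent draws from $\Pi^*$, with $\nu_m$ defined by the same formula.

For all $i$, we have $|x_0-\mu^*|\le t_i^*$ and $|x_i-x_0|\le2t_i^*$. By (3), $a|x_0-\mu^*|^2=O(\log n)$. Under $\mathbb P$, the mean of $\nu_m$ is $x_0+(a/\hat a)(\mu^*-x_0)$. So for $1\le m\le T=O(\log^7n)$, the bias–variance decomposition and (3) give

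$$\begin{aligned}a\,\mathbb E_{\mathbb P}|\nu_m-\mu^*|^2&\le\frac{a|x_0-\mu^*|^2}{(an^2)^2}+\frac{4\,\mathbb E_*[(2b^2+b/n)t^2]}{ma}\\&=O\!\left(\frac{\log n}{m}\right).\end{aligned}\tag{9}$$

Let $E$ be the event $|\nu_T-\mu^*|\le R/8$. By Markov's inequality, a suitable $T=O(\log^7n)$ gives $\mathbb P(E)\ge1/2$. By the chain rule, (8) and (9),

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le3a\sum_{m=0}^{T-1}\mathbb E_{\mathbb P}|\nu_m-\mu^*|^2=O(\log n\log T).$$

Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$. Hence $\mathbb Q(E)\ge n^{-O(\log\log n)}$.

All draws are discrete with explicit probabilities, so a run can be simulated in polynomial time within total variation distance $\mathbb Q(E)/2$. Listing $(\nu_T,R)$ for $n^{O(\log\log n)}$ runs per choice completes the proof. $\square$

### A.5 Proofs of Theorems 1 and 2

*Proof.* Run the algorithm of Proposition 2 on every listed pair. Abandon any run that exceeds its time bound, which can happen only if the pair is not a chart. Evaluate $F$ at all outputs and return the best one.

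For Theorem 1, use Proposition 3. Since $W(\nu)R^2\le2^{O(N)}$, some $\delta=\varepsilon2^{-O(N)}$ makes the error at the chart at most $\varepsilon/2$. Evaluate $F$ to accuracy $\varepsilon/4$. As $\tau$ is constant, the total time is polynomial.

For Theorem 2, use Proposition 4 and $\delta=\varepsilon/2$. Here $W(\nu)R^2\le K^*$. Evaluate $K$ to accuracy $\varepsilon\max_iw_i/4$, which is at most $\varepsilon K^*/4$. Each pair costs

$$\mathrm{poly}(N)\,(\log(n/\varepsilon))^{O(\log n)}=\mathrm{poly}(N)\,n^{O(\log\log(n/\varepsilon))}.\qquad\square$$

### A.6 Proof of Theorem 3

*Proof.* Take an instance of $k\times k$ Clique with $k$ large. Put $d=2k$ and $q=\lceil\sqrt k\rceil$.

**The ripple.** Encode the choice of a vertex in each row by two digits in $\{0,\dots,q-1\}$. Treat unused codes as isolated vertices. For each digit $c$, define the Fejér function

$$\varphi_c(u)=\Big|\frac1q\sum_{l=0}^{q-1}e^{\mathrm il(u-2\pi c/q)}\Big|^2.$$

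By Parseval's identity, $\sum_c\varphi_c=1$. Also $\varphi_c(2\pi c/q)=1$.

Given $\mu\in\mathbb R^d$, draw the $d$ digits independently, with digit $m$ equal to $c$ with probability $\varphi_c(\mu_m)$. Let $h(\mu)\in[0,1]$ be the expected fraction of pairs of rows whose chosen vertices are adjacent. If a clique exists, then $h=1$ somewhere in $[0,2\pi]^d$. Otherwise $h\le1-2/k^2$ everywhere.

Each pair of rows involves four coordinates. Hence $h(\mu)=\sum_\xi\hat h(\xi)e^{\mathrm i\xi^T\mu}$ has $\mathrm{poly}(k)$ terms, with $|\hat h(\xi)|\le1$ and $|\xi|^2\le4(q-1)^2\le4k$.

**Deconvolution.** Let $\sigma=1$ for the Gaussian, and $\sigma=\sqrt d$ otherwise. We work with $\kappa_\sigma(x)=\kappa(\sigma|x|)$, and multiply all points by $\sigma$ at the end. Let $g\in\mathbb R^d$ have density proportional to $\kappa_\sigma$. We need two facts.

(a) We have $\mathbb E|g|^2=O(d)$. For each constant $c_1$, there is a constant $A$ with $\Pr(|g|>A\sqrt d)\le2^{-c_1d}$.

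This is standard for the Gaussian. For the other kernels, the density of $g$ is at most four times the density proportional to $e^{-\sqrt d|x|}$. Under the latter, $\sqrt d|x|$ has the Gamma$(d,1)$ law, which exceeds $Ad$ with probability at most $2^de^{-Ad/2}$.

(b) The characteristic function $\chi$ of $g$ satisfies $\chi(\xi)\ge e^{-O(|\xi|^2)}$.

Each kernel is a mixture of centered Gaussians. For the hyperbolic kernels, this follows from $\operatorname{sech}t=\prod_{l\ge1}(1+4t^2/((2l-1)\pi)^2)^{-1}$, since each factor is the Laplace transform at $t^2$ of an exponential variable. So $g$ is $\sqrt v$ times an independent standard Gaussian vector, and $\mathbb Ev=O(1)$ by (a). Jensen's inequality applied to $\chi(\xi)=\mathbb Ee^{-v|\xi|^2/2}$ gives (b).

Define the real function

$$\tilde h(x)=\sum_\xi\frac{\hat h(\xi)}{\chi(\xi)}e^{\mathrm i\xi^Tx}.$$

Then $\mathbb E\tilde h(\mu+g)=h(\mu)$. By (b), we can choose $\alpha=2^{-O(k)}\le1$ with $|\alpha\tilde h|\le1$. Put $\Delta=\alpha/k^2$.

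**The plateau.** By (a), choose a constant $A\ge2\pi$ with $\Pr(|g|>A\sqrt d)\le\Delta/10$. Let $\mathcal B$ be the ball of radius $2A\sqrt d$ about the origin. Define

$$\omega=(1+\alpha\tilde h)\mathbf 1_{\mathcal B},\qquad U(\mu)=\mathbb E\,\omega(\mu+g).$$

Since $0\le1+\alpha\tilde h\le2$,

$$U\le1+\alpha h\ \text{ on }\mathbb R^d,\qquad U\ge1+\alpha h-\Delta/5\ \text{ on }[0,2\pi]^d.\tag{10}$$

**Sampling.** Draw $M$ uniform points from $\mathcal B$, and keep each point $x$ with probability $\omega(x)/2$. Let $K$ be the unit-weight KDE of the $n$ points kept. Then

$$\mathbb EK(\mu)=M\beta\,U(\mu),\qquad\beta=\frac{\int\kappa_\sigma}{2\operatorname{vol}\mathcal B}.$$

We have $\beta\ge2^{-O(k)}$, because $\kappa_\sigma\ge2^{-O(k)}$ throughout $\mathcal B$.

Each function $\kappa_\sigma(\cdot-\mu)$ is an average of indicators of balls. By (T4) and Markov's inequality, $\sup_\mu|K-\mathbb EK|=O(\sqrt{dM})$ with probability at least $0.99$. Take $M=2^{c_2k}$ for a large constant $c_2$. On this event, $\bar K=K/(M\beta)$ satisfies

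$$\sup_\mu|\bar K(\mu)-U(\mu)|\le\Delta/5.\tag{11}$$

This leaves room to compute the points and the acceptance probabilities to only $O(k)$ bits, since the kernels are Lipschitz. By rotational symmetry, each $\chi(\xi)$ is a ratio of two-dimensional integrals, which Riemann sums give to $O(k)$ bits in time $2^{O(k)}$. The whole construction thus takes time $2^{O(k)}$.

By (10) and (11), $M\ge n\ge\max K\ge M\beta/2$. For large $c_2$, this gives $d\le\log_2n$ and $3/n\le\Delta/5$.

**Decoding.** Suppose that a clique exists and that $K(\mu)\ge(1-1/n)K^*$. By (10) and (11), $1+\alpha-2\Delta/5\le\max\bar K\le3$. Therefore

$$1+\alpha h(\mu)\ge\bar K(\mu)-\frac\Delta5\ge\max\bar K-\frac{2\Delta}5\ge1+\alpha-\frac{4\Delta}5.$$

So $h(\mu)>1-1/k^2$. If there is no clique, then $h(\mu)\le1-2/k^2$ for every $\mu$. Evaluating $h$ at the returned point thus decides the instance with one-sided error, which repetition reduces.

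Since $n=2^{\Theta(k)}$, an $n^{o(\log\log n)}$ algorithm would solve $k\times k$ Clique in time $2^{o(k\log k)}$. This contradicts (T3). $\square$
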